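# Towards Understanding ETF Optimality in Low-Rank Adaptation: A One-Row Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) sees the gradient only through the row space of a matrix $A\in\mathbb R^{r\times n}$. The main theorem of Ding et al. (2026) states that Equiangular Tight Frames (ETFs) are optimal for preserving gradients of effective sparsity $s<1+1/\delta$, where $\delta=\sqrt{(n-r)/(r(n-1))}$. Its statement concerns the worst-case preserved energy, whereas its proof maximizes a coherence lower bound on that energy. For this lower bound, we prove the theorem and its equality case for all $1<s<1+1/\delta$ in a few lines, using one row of the identity $P^2=P$ and no Welch bound. For the worst-case energy itself, we show that the theorem is false in general, so the printed statement cannot be proved in full. We prove that version under the additional restriction $s\le2$.

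## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a pre-trained matrix $W_0\in\mathbb R^{m\times n}$ through the parametrization
$$W=W_0+\tfrac{\alpha}{r}BA,\qquad B\in\mathbb R^{m\times r},\quad A\in\mathbb R^{r\times n}.$$
Ding et al. (2026) modeled a LoRA step as a gradient step projected onto the row space of $A$, and asked which $A$ is best when the gradient is unknown. Their Theorem 3.3 answers that ETFs achieve the "maximum lower bound" on the preserved energy, namely $\frac rn(1-(s-1)\delta)$. The proof takes eighteen displayed equations and imports the Welch bound together with its equality case.

That proof identifies two different quantities. One is the worst-case preserved energy $\Omega_s$, and the other is a coherence lower bound $\Gamma_s\le\Omega_s$. In this paper we treat them separately. Our results are as follows:

- We give a short, self-contained proof that $\Gamma_s\le\frac rn(1-(s-1)\delta)$ for every $A$ and all $1<s<1+1/\delta$, with equality exactly when $A$ normalizes to an ETF (Theorem 3.2). This is the statement that the original argument addresses.
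- We prove the same statement for $\Omega_s$ when, in addition, $s\le2$ (Theorem 3.3). It yields a characterization of ETFs by worst-case energy on the whole range $1<s<1+1/\delta$ (Corollary 3.4).
- We recover both convergence rates of Ding et al. with the same constants, for ETF updates whose gradients have effective sparsity $s<1+1/\delta$ (Corollary 3.5).
- We show that the printed inequality for $\Omega_s$ fails for a $3\times6$ ETF and also in a regime with $r\ll n$, and that the equality case fails at $s=1$ (Proposition 5.1).

## 2. Related Works

ETFs are the unit-norm systems that attain the coherence bound of Welch (1974); see Strohmer & Heath (2003). Holmes & Paulsen (2004) and Bodmann & Paulsen (2005) studied them through Gram matrices that are projections. They showed that ETFs, when they exist, are optimal for two erasures among equal-norm Parseval frames. Here, however, equal norms cannot be assumed.

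The quantity $\Omega_s$ is the square of the $\ell_1$-constrained minimal singular value of Tang & Nehorai (2010), who estimated it for random matrices. For exactly sparse vectors, Bandeira et al. (2012) related the sharpness of coherence estimates for real ETFs to cliques in an associated graph.

Sarvotham & Baraniuk (2011) bounded singular values of submatrices by averaging characteristic polynomials. Their Theorem 7 with $k=2$ already gives the inequality in our Theorem 3.3 at $s=2$. Principal $2\times2$ submatrices of projections and their link to ETFs also appear in work on locally positive semidefinite matrices (Acevedo et al., 2026; arXiv:2612.26932). We claim no novelty for the endpoint $s=2$.

## 3. Our Work

Throughout, $1\le r<n$, vectors are rows, and $\|\cdot\|$ is the Frobenius norm. We write
$$p=\frac rn,\qquad \delta=\sqrt{\frac{n-r}{r(n-1)}},\qquad \epsilon=(s-1)\delta .$$
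Thus $0<\delta\le1$ and $(n-1)\delta^2=1/p-1$. The condition $1<s<1+1/\delta$ means $0<\epsilon<1$.

### 3.1. The Projection Induced by LoRA

For $A\in\mathbb R^{r\times n}$ of any rank, let $\bar A=(AA^\top)^{\dagger/2}A$. Then $P=P_A=\bar A^\top\bar A$ is the orthogonal projection onto the row space of $A$. For an $L$-smooth loss $f$, the update studied by Ding et al. is
$$W_{t+1}=W_t-\tfrac1L\nabla f(W_t)P_{A_t}.\tag{1}$$
Since $\operatorname{tr}P=\operatorname{rank}A$ and $P=P^\top=P^2$, we have
$$P_{ii}\ge0,\qquad \sum_iP_{ii}\le r,\qquad \sum_{j\ne i}P_{ij}^2=P_{ii}-P_{ii}^2.\tag{2}$$

**Definition 3.1 (ETF).** A matrix $X\in\mathbb R^{r\times n}$ is an *ETF* if its columns are unit vectors with pairwise inner products $\pm\delta$ and $XX^\top=\frac nrI_r$. In that case $\sqrt p\,X$ is a *normalized ETF*.

If $A$ is an ETF, then $\bar A=\sqrt p\,A$ is a normalized ETF. In general, $\bar A$ is a normalized ETF if and only if
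$$P_{ii}=p\quad\text{and}\quad|P_{ij}|=p\delta\qquad\text{for all }i\neq j.\tag{3}$$
Indeed, $P$ is the Gram matrix of the columns of $\bar A$, and (3) forces $\operatorname{rank}A=r$, hence $\bar A\bar A^\top=I_r$.

### 3.2. ETFs and Gradient Preservation

Call a vector $z$ *admissible* if $\|z\|_1^2\le s\|z\|_2^2$. A matrix $Z$ has *$s$-effective freedom* if all its rows are admissible. Since $\|ZP\|^2=\sum_kz_kPz_k^\top$, the worst-case preserved energy over nonzero such $Z$ is
$$\Omega_s=\inf_Z\frac{\|ZP\|^2}{\|Z\|^2}=\min\{zPz^\top:\ \|z\|_2=1,\ \|z\|_1^2\le s\}.$$
As in the proof of Ding et al., the unknown gradient ranges over all such $Z$. For one fixed loss no nontrivial upper bound can hold: $f(W)=W_{11}$ and $A=[I_r\ \ 0]$ give the ratio $1$.

The quantity that their proof maximizes is
$$\Gamma_s=\kappa-(s-1)\mu,\qquad \kappa=\min_iP_{ii},\qquad\mu=\max_{i\ne j}|P_{ij}|.$$

**Theorem 3.2.** *Let $1\le s<1+1/\delta$. For every $A\in\mathbb R^{r\times n}$,*
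$$\Omega_s\ge\Gamma_s\qquad\text{and}\qquad\Gamma_s\le\frac rn(1-\epsilon).$$
*The second inequality is an equality if $\bar A$ is a normalized ETF. For $s>1$, it is an equality only in that case.*

The proof is in Appendix A.1. Its idea is that the row of $P$ with the smallest diagonal entry already forces $\mu\ge\delta\kappa$. Theorem 3.2 does not bound $\Omega_s$ from above, but for $s\le2$ the same row supplies such a bound.

**Theorem 3.3.** *Let $1<s<1+1/\delta$ and $s\le2$. For every $A\in\mathbb R^{r\times n}$,*
$$\Omega_s\le\frac rn(1-\epsilon),$$
*with equality if and only if $\bar A$ is a normalized ETF.*

The proof is in Appendix A.2. The two theorems together show that only ETFs meet the guarantee at every sparsity level at once.

**Corollary 3.4.** *Let $1<s<1+1/\delta$. Then $\Omega_\sigma\ge\frac rn(1-(\sigma-1)\delta)$ holds for all $\sigma\in(1,s]$ if and only if $\bar A$ is a normalized ETF.*

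The "if" direction is Theorem 3.2. The converse is Theorem 3.3 at $\sigma=\min\{s,2\}$.

### 3.3. Convergence Analyses

The convergence results of Ding et al. (their Theorems 3.4 and 3.6) need only Theorem 3.2.

**Corollary 3.5.** *Let $f$ be $L$-smooth with $L>0$ and $f^\star=\inf f>-\infty$, and let $1\le s<1+1/\delta$. Suppose that in (1) each $A_t$ is an ETF and each $\nabla f(W_t)$ has $s$-effective freedom. Then*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(W_t)\|^2\le\frac{2nL}{r(1-\epsilon)T}\,(f(W_0)-f^\star).$$
*If also $\|\nabla f\|^2\ge2\lambda(f-f^\star)$ everywhere for some $\lambda>0$, then*
$$f(W_t)-f^\star\le\Big(1-\frac{\lambda r}{nL}(1-\epsilon)\Big)^t(f(W_0)-f^\star).$$

The proof, which is their descent argument, is in Appendix A.3.

**Remark.** None of these statements asserts that an ETF exists. For $r\ge2$, a real ETF requires $n\le r(r+1)/2$ (Gerzon's bound; see Lemmens & Seidel, 1973).

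## 4. Discussion with Related Works

The only earlier proof of the main theorem that we know is Appendix A.2 of Ding et al. (2026). It has three stages.

1. Their Eqs. (45)–(57) establish $\Omega_s\ge\Gamma_s$. This is the standard coherence estimate, and our Eq. (4) is the same argument in one line. They then assert $\Omega_s=\Gamma_s$, which Proposition 5.1(b) refutes.
2. They maximize $\kappa$ by a trace bound and, separately, minimize $\mu$ by the Welch bound. This step needs repair, because the Welch bound presupposes equal column norms. For example, $A=[I_r\ \ 0]$ has $\mu=0$.
3. They compute the scale of the optimal frame and verify the ETF conditions.

Our Eq. (5) replaces the second and third stages. It ties $\mu$ to $\kappa$ directly, so there is no column normalization, no Cauchy–Schwarz inequality and no imported equality case. Zero columns and rank-deficient matrices need no separate treatment.

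The row identity in (2) is standard. Its sum over all rows, $\operatorname{tr}P^2=\operatorname{tr}P$, is the usual tool for equal-norm frames (e.g., Bodmann & Paulsen, 2005). The simplification comes from using only the row with the smallest diagonal entry, which makes equal norms a conclusion of the argument.

## 5. Counterexamples

Theorem 3.3 of Ding et al., as printed, is our Theorem 3.3 without the conditions $s>1$ and $s\le2$. Neither condition can simply be dropped.

**Proposition 5.1.**

*(a) For $(r,n)=(2,4)$ and $s=1$, some $A$ has $\Omega_1=\Gamma_1=r/n$ although $\bar A$ is not a normalized ETF.*

*(b) For $(r,n)=(3,6)$, there is an ETF with $\Omega_s>\frac rn(1-\epsilon)$ for all $3<s<1+\sqrt5=1+1/\delta$.*

*(c) Fix $\epsilon\in(0,1)$, and let $n=r^2$ and $s=1+\epsilon/\delta$. As $r\to\infty$, there are matrices $A$ with $\Omega_s\ge(1-o(1))\frac rn$, which eventually exceeds $\frac rn(1-\epsilon)$.*

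The proof is in Appendix A.4. Part (c) shows that assuming $r/n\to0$ does not rescue the printed statement. We do not determine all triples $(r,n,s)$ with $s>2$ for which it holds.

## 6. Conclusion

One row of $P^2=P$ shows that, for all $1<s<1+1/\delta$, the coherence guarantee on preserved gradient energy is at most $\frac rn(1-\epsilon)$, with equality exactly for normalized ETFs. The same statement holds for the true worst-case energy when also $s\le2$, but not in general. The convergence rates for ETF updates with effectively sparse gradients are unaffected by this correction.

## A. Theoretical Results

### A.1. Proof of Theorem 3.2

Every admissible unit vector $z$ satisfies
$$zPz^\top\ \ge\ \kappa-\mu\sum_{i\ne j}|z_iz_j|\ =\ \kappa-\mu(\|z\|_1^2-1)\ \ge\ \Gamma_s,\tag{4}$$
so $\Omega_s\ge\Gamma_s$. By (2), $0\le\kappa\le p$, and any row $i$ with $P_{ii}=\kappa$ gives
$$(n-1)\mu^2\ \ge\ \sum_{j\ne i}P_{ij}^2\ =\ \kappa-\kappa^2\ \ge\ \frac{\kappa^2}{p}-\kappa^2\ =\ (n-1)\delta^2\kappa^2.\tag{5}$$
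Hence $\mu\ge\delta\kappa$, and so $\Gamma_s\le(1-\epsilon)\kappa\le(1-\epsilon)p$.

Condition (3) clearly gives equality. Conversely, for $s>1$, equality forces $\kappa=p$ and $\mu=p\delta$. The trace bound then makes every $P_{ii}$ equal to $p$. So (5) applies to every row, and its two ends agree. Thus $|P_{ij}|=\mu$ for all $i\ne j$, which is (3). ∎

### A.2. Proof of Theorem 3.3

Write $\tau=s-1\in(0,1]$ and $d_i=P_{ii}-\Omega_s$. Coordinate vectors are admissible, so $d_i\ge0$. We first show that
$$\tau^2P_{ij}^2\le d_id_j\qquad(i\ne j).\tag{6}$$
By symmetry, assume $d_i\le d_j$. Given $\theta\in[0,\pi/2]$, choose $\phi\in[0,\theta]$ with $\sin2\phi=\tau\sin2\theta$, which is possible by continuity since $\tau\le1$. The unit vector $z=\cos\phi\,e_i\pm\sin\phi\,e_j$ has $\|z\|_1^2=1+\sin2\phi\le s$. With the appropriate sign,
$$\begin{aligned}0\le zPz^\top-\Omega_s&=d_i\cos^2\phi+d_j\sin^2\phi-|P_{ij}|\sin2\phi\\&\le d_i\cos^2\theta+d_j\sin^2\theta-\tau|P_{ij}|\sin2\theta .\end{aligned}$$
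So the form $d_ix^2+d_jy^2-2\tau|P_{ij}|xy$ is nonnegative for $x,y\ge0$, and hence for all real $x,y$. Its determinant is therefore nonnegative, which is (6).

Now suppose $\Omega_s\ge p(1-\epsilon)$. Choose $i$ with $P_{ii}=\kappa$, and put $u=p-\kappa\ge0$. By (2),
$$d_i\le p\epsilon-u,\qquad\sum_{j\ne i}d_j\le(n-1)p\epsilon+u.$$
Summing (6) over $j\ne i$, using (2), and dividing by $\tau^2=\epsilon^2/\delta^2$ gives
$$\kappa(1-\kappa)\le g(u/\epsilon),\qquad\text{where }g(w)=\delta^2(p-w)\big((n-1)p+w\big).$$
On the other hand, $\delta\le1$ gives
$$g(u)=\kappa(1-p+\delta^2u)\le\kappa(1-\kappa).$$
Thus $g(u)\le g(u/\epsilon)$. But $g(w)=\delta^2\big((n-1)p^2-(n-2)pw-w^2\big)$ is strictly decreasing for $w\ge0$, and $\epsilon<1$. Therefore $u=0$.

All diagonal entries of $P$ now equal $p$, so (6) reads $\tau\mu\le p-\Omega_s$, that is, $\Omega_s\le\Gamma_s$. By Theorem 3.2,
$$p(1-\epsilon)\le\Omega_s\le\Gamma_s\le p(1-\epsilon).$$
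Equality holds throughout, and so $\bar A$ is a normalized ETF. This proves the upper bound and the "only if" direction. Conversely, a normalized ETF has $\Omega_s\ge p(1-\epsilon)$ by Theorem 3.2, and hence attains the bound. ∎

### A.3. Proof of Corollary 3.5

Let $c=p(1-\epsilon)$. Smoothness, the update (1) and Theorem 3.2 give
$$f(W_{t+1})\le f(W_t)-\frac1{2L}\|\nabla f(W_t)P_{A_t}\|^2\le f(W_t)-\frac c{2L}\|\nabla f(W_t)\|^2 .$$
Summing over $t<T$ proves the first claim. Under the additional hypothesis, the gaps $\Delta_t=f(W_t)-f^\star\ge0$ satisfy $\Delta_{t+1}\le(1-\lambda c/L)\Delta_t$. If this factor is negative, all gaps vanish. Otherwise, iterating proves the second claim. ∎

### A.4. Proof of Proposition 5.1

**(a)** Let $A$ have rows $(1,1,0,0)$ and $(0,0,1,1)$. Then every $P_{ii}$ equals $1/2$. For $s=1$, the admissible vectors are the multiples of coordinate vectors, so $\Omega_1=\Gamma_1=1/2$. However, $P_{13}=0$ violates (3).

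**(b)** Here $\delta=1/\sqrt5$. With $\varphi=(1+\sqrt5)/2$, take as columns of $A$ the six icosahedral vectors
$$(0,1,\pm\varphi),\qquad(1,\pm\varphi,0),\qquad(\pm\varphi,0,1),$$
each divided by $\sqrt{1+\varphi^2}$. Their pairwise inner products are $\pm\varphi/(1+\varphi^2)=\pm\delta$, and $AA^\top=2I_3$. So $A$ is an ETF, and $\Omega_s\ge\Gamma_s=p(1-\epsilon)$.

Suppose $\Omega_s=\Gamma_s$. Then a minimizing unit vector $z$ makes both inequalities in (4) tight. Thus $P_{ij}z_iz_j=-p\delta|z_iz_j|$ for all $i\ne j$, and $\|z\|_1^2=s>3$. By Cauchy–Schwarz, $z$ has $k\ge4$ nonzero entries. Its sign vector $y\in\{0,\pm1\}^6$ then satisfies
$$yPy^\top=kp\big(1-(k-1)\delta\big)\le kp\big(1-3/\sqrt5\big)<0,$$
which is impossible for a projection.

**(c)** We use the Gaussian-width estimate of Tang & Nehorai (2010), together with the following inequalities of Gordon (1988). Let $G\in\mathbb R^{r\times n}$, $\xi\in\mathbb R^r$ and $h\in\mathbb R^n$ have independent standard normal entries. For every nonempty closed subset $S$ of the unit sphere of $\mathbb R^n$,
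$$\mathbb E\min_{z\in S}\|Gz^\top\|_2\ge\mathbb E\|\xi\|_2-\mathbb E\max_{z\in S}\langle h,z\rangle,\qquad\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt r .$$
Let $S$ be the set of admissible unit vectors. For $n=r^2$ we have $s=1+\epsilon\sqrt{r+1}$, so
$$\mathbb E\max_{z\in S}\langle h,z\rangle\le\sqrt s\;\mathbb E\|h\|_\infty\le\sqrt{2s\ln(2n)}=o(\sqrt r).$$
Also $\mathbb E\|\xi\|_2=(1-o(1))\sqrt r$ and $\sqrt r=o(\sqrt n)$. Comparing the two expectations shows that some nonzero realization $A$ of $G$ satisfies
$$\min_{z\in S}\|Az^\top\|_2\ge(1-o(1))\sqrt{r/n}\;\|A\|_{\rm op}.$$
Since $A=AP_A$, we have $\|Az^\top\|_2^2\le\|A\|_{\rm op}^2\,zP_Az^\top$. Therefore $\Omega_s\ge(1-o(1))\,r/n$. ∎
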